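# A General High-Confidence Lower Bound for Kernel Bandits, with Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a kernel bandit, a learner uses noisy point queries to maximize a function from a ball of a reproducing kernel Hilbert space (RKHS). Ma and Scarlett recently proved an $\Omega(\sqrt{T\gamma_T/\log T})$ regret lower bound for all non-constant continuous kernels on compact domains, where $\gamma_T$ is the maximum information gain. Their general upper bound is larger by a factor of $\log T$. We extend their theorem to the regret that can be guaranteed with probability $1-\delta$, and close the gap when $\delta$ is polynomially small. At $\delta=1/T$, our lower bound implies $\Omega(\sqrt{T\gamma_T})$ regret for all such kernels, and it is tight up to constants for every Hölder kernel. For infinite-dimensional Hölder kernels and superpolynomially small $\delta$, it is tight within a factor of $2+o(1)$. For the Matérn, $\gamma$-exponential, squared exponential and rational quadratic kernels, it is tight within $1+o(1)$, already at $\delta=1/T$.

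## 1 Introduction

Kernel bandits model the optimization of a black-box function that can only be evaluated with noise [Srinivas et al., 2010]. The function lies in a known RKHS ball, and each of $T$ queries is charged its suboptimality.

Guarantees for this problem usually hold with probability $1-\delta$, and have order $\sqrt{T\gamma_T}$ up to logarithms [Valko et al., 2013; Camilleri et al., 2021]. Ma and Scarlett [2026] gave a converse for arbitrary kernels. They proved a lower bound of order $\sqrt{Td_T}$, where $d_T$ is an effective dimension, and deduced the bound $\Omega(\sqrt{T\gamma_T/\log T})$. Their bounds hold in expectation and with probability $1/4$, and leave a gap of $\log T$ for general Hölder kernels. We ask: *Does a single formula give the minimax regret for general kernels at the usual confidence levels, and can it give the leading constant?*

Our answer uses the largest effective dimension $D(\rho)$ at regularization $\rho$. For norm bound $B$ and noise variance $\sigma^2$, the formula is

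$$
\Psi_T(\delta):=\inf_{\rho>0}\sqrt{T\,D(\rho)\,\bigl(2\sigma^2\log(1/\delta)+\rho B^2T\bigr)}.
$$

Write $\mathcal R_T(\delta)$ for the smallest regret that can be guaranteed with probability $1-\delta$. We prove the following.

- For every non-constant continuous kernel, every $T$ and every $\delta\le1/16$, we have $\mathcal R_T(\delta)\ge c\,\Psi_T(\delta)$ with an explicit $c$. At constant $\delta$, this recovers the theorem of Ma and Scarlett up to a numerical factor. At $\delta=1/T$, it gives $\Omega(\sqrt{T\gamma_T})$.
- For every Hölder kernel, $\mathcal R_T(\delta)=\Theta(\Psi_T(\delta))$ whenever $\log(1/\delta)$ is $\Omega(\log T)$ and $o(T)$. The threshold $\log T$ cannot be lowered. If the RKHS is infinite-dimensional and $\log(1/\delta)/\log T\to\infty$, the ratio $\mathcal R_T/\Psi_T$ lies in $[\frac12-o(1),1+o(1)]$.
- The ratio tends to one for the four kernel families named in the abstract, in every dimension. For example, the kernel $e^{-|x-x'|}$ on $[0,1]$ has
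$$\mathcal R_T(1/T)\sim\sqrt{2B\sigma}\;T^{3/4}(\log T)^{1/4}.$$

The tightness statements concern high-probability regret. For expected regret, we improve only the constant (Remark 1).

### 1.1 Setup

Let $\mathcal X\subset\mathbb R^d$ be compact, possibly finite. The kernel $k$ is continuous, positive semidefinite and non-constant, with $k(x,x)\le1$. Its RKHS is $\mathcal H_k$, and its feature map is $\phi(x)=k(x,\cdot)$. Put

$$\mathcal F=\{f\in\mathcal H_k:\|f\|_k\le B\},\qquad \Delta_k=\max_{x,x'}\|\phi(x)-\phi(x')\|_k>0 .$$

A policy, which may be randomized, chooses $x_t$ from the past data and observes $y_t=f(x_t)+\xi_t$. The $\xi_t$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. We write $P_f$ for the law of the history and $R_T(f)=\sum_{t\le T}(\max f-f(x_t))$ for the regret. Define

$$
\mathcal R_T(\delta)=\inf\bigl\{r:\text{some policy has }P_f(R_T(f)>r)\le\delta\text{ for all }f\in\mathcal F\bigr\}.
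$$

The minimax expected regret $R_T^*$ satisfies $R_T^*\ge\delta\,\mathcal R_T(\delta)$. Throughout,

$$L=\log(1/\delta),\qquad \eta=\sigma\sqrt{2L/T},\qquad \rho_\eta=\eta^2/B^2 .$$

**Effective Dimension.** A design is a probability measure $p$ on $\mathcal X$. With $(u\otimes v)w=u\langle v,w\rangle_k$, let

$$M_p=\int\phi(x)\otimes\phi(x)\,dp(x),\qquad p(f)=\int f\,dp,\qquad \|f\|_p^2=p(f^2)=\langle f,M_pf\rangle_k .$$

Define

$$
D(\rho)=\sup_p\operatorname{tr}\bigl(M_p(M_p+\rho I)^{-1}\bigr),\qquad \psi(\eta)=\inf_{\rho>0}\sqrt{D(\rho)(\eta^2+\rho B^2)} .
$$

Then $\Psi_T(\delta)=T\psi(\eta)$. The function $D$ is positive and nonincreasing, and $D(0+)=\infty$ if $\dim\mathcal H_k=\infty$. The function $\rho D(\rho)$ is nondecreasing and at most one. Considering $\rho\le\rho_\eta$ and $\rho\ge\rho_\eta$ separately, we get

$$
\eta\sqrt{D(\rho_\eta)}\le\psi(\eta)\le\min\Bigl\{B,\ \eta\sqrt{2D(\rho_\eta)}\Bigr\}.\tag{1}
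$$

The quantity $d_T$ of Ma and Scarlett is the above trace for one particular design, so $d_T\le D(\sigma^2/(B^2T))$.

**Maximum Information Gain.** As in their paper, $\gamma_T=\frac12\max_{x_{1:T}}\log\det(I+B^2\sigma^{-2}K_T)$, where $K_T$ is the Gram matrix of $x_1,\dots,x_T$.

**Other Notation.** In asymptotic statements, $k,\mathcal X,B,\sigma$ are fixed. We write $a\sim b$ for $a/b\to1$, and $\operatorname{osc}f=\max f-\min f$.

### 1.2 Related Work

**Lower Bounds.** The closest work is Ma and Scarlett [2026]. We borrow the form of their hard functions, their two-function argument for small dimension, and their way of comparing $\gamma_T$ with an effective dimension. Kernel-specific bounds appear in Scarlett et al. [2017], Lee and Javidi [2025], and Iwazaki [2026].

Cai and Scarlett [2021] obtained $\delta$-dependent lower bounds for the Matérn and squared exponential kernels. Their Matérn bound already has the right order. We are not aware of earlier exact leading constants for these kernels.

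**Dependence on the Confidence Level.** Bongole et al. [2025] study minimax quantiles in interactive problems. Maiti et al. [2026] and Chandak et al. [2026] study the $\log(1/\delta)$ term in the simple regret of linear bandits. The latter's adaptive lower bound uses the policy's average design under the zero function, as ours does.

**Upper Bounds.** Our algorithm combines known tools. Its first stage is the elimination method of Camilleri et al. [2021]. Its second stage uses optimistically biased estimates [Auer et al., 2002; Bartlett et al., 2008], a correction for ridge bias [Zhang et al., 2026], and a tuned Tsallis entropy [Audibert and Bubeck, 2009; Cesa-Bianchi et al., 2024]. Zhang et al. also use $D(\rho)$. Our contribution is to arrange these tools so that no constant factor is lost.

**Exact Constants in Estimation.** Moduli of continuity give sharp constants in nonparametric regression [Donoho, 1994; Korostelev, 1996]. The modulus $\omega$ below is of this type. It also resembles the constrained decision-estimation coefficient of Foster et al. [2023] at the zero function.

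## 2 The General Lower Bound

### 2.1 Statement of Results

The following modulus measures the tallest peak that can be hidden from any given design:

$$\omega(\eta)=\inf_p\ \max\{f(x):x\in\mathcal X,\ f\in\mathcal F,\ \|f\|_p\le\eta\}.$$

The maximum exists because $\mathcal F$ is compact in the supremum norm. Lemma 1 shows that $\psi/2\le\omega\le\psi$.

**Theorem 1.** *Consider the setup of Section 1.1, with any $T\ge1$.*

*(a) If $\delta\le1/16$, then*
$$\mathcal R_T(\delta)\ge\frac{\min\{1,\Delta_k\}}{48}\,\Psi_T(\delta).$$

*(b) If $\delta<u<1$, then*
$$\mathcal R_T(\delta)\ge\sqrt{1-u}\,\Bigl(1-\sqrt{\log(1/u)/L}\Bigr)\,T\omega(\eta)-T\eta .$$

By (1), part (a) at $\delta=1/16$ gives $R_T^*\ge c\min\{1,\Delta_k\}\sigma\sqrt{Td_T}$ for a numerical constant $c$.

**Corollary 1.** *If $\delta\le1/16$, then*
$$\mathcal R_T(\delta)\ge\frac{\min\{1,\Delta_k\}\,\sigma}{24}\sqrt{\frac{T\gamma_T\,L}{2L+\log(1+B^2T/\sigma^2)}}.$$
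*In particular, $\mathcal R_T(T^{-c})=\Omega(\sqrt{T\gamma_T})$ for every fixed $c>0$.*

**Corollary 2.** *If $\dim\mathcal H_k=\infty$, $L\to\infty$ and $L=o(T)$, then*
$$\mathcal R_T(\delta)\ge(1-o(1))\,T\omega(\eta)\ge(\tfrac12-o(1))\,\Psi_T(\delta).$$

### 2.2 Proofs

We run the policy on the zero function and hide a peak from its average design. Under the zero function, the policy misses this peak with some constant probability. A change of measure shows that it still misses with probability greater than $\delta$ when the peak is present. Auxiliary lemmas are collected in Appendix A.

**Lemma 1.** *For every $\eta>0$ and $a\in(0,1]$,*
$$\frac{\eta^2D(\rho_\eta/a)}{1+a}\le\omega(\eta)^2\le\psi(\eta)^2\le(1+a)\,\eta^2D(a\rho_\eta).$$
*Taking $a=1$ gives $\omega\ge\psi/2$.*

*Proof.* Fix a design $p$ and put $V=M_p+\rho_\eta I$. Let $z$ attain $G=\max_x\langle\phi(x),V^{-1}\phi(x)\rangle_k$. The function $f=\eta G^{-1/2}V^{-1}\phi(z)$ satisfies

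$$\|f\|_p^2+\rho_\eta\|f\|_k^2=\eta^2,\qquad f(z)=\eta\sqrt G .$$

In particular, $f\in\mathcal F$ and $\|f\|_p\le\eta$. For $A=M_pV^{-1}$, we have $\|A\|_{\rm HS}^2\le\operatorname{tr}A\le G$ and

$$\|(I-A)\phi(x)\|_k^2=\rho_\eta^2\|V^{-1}\phi(x)\|_k^2\le\rho_\eta G .$$

Lemma 2 gives $D(\rho_\eta/a)\le(1+a)G$, which proves the first inequality.

For the second, fix $\rho$ and a finite set whose features form an $r$-net of $\phi(\mathcal X)$. Let $p$ be the design of Lemma 3 on this set. If $f\in\mathcal F$ and $\|f\|_p\le\eta$, then Cauchy–Schwarz gives $\max f\le\sqrt{D(\rho)(\eta^2+\rho B^2)}+Br$. Now let $r\to0$.

For the third, take $\rho=a\rho_\eta$ in the definition of $\psi$. ∎

**Proof of Theorem 1.** Fix a policy, and let $p(\cdot)=T^{-1}\sum_tP_0(x_t\in\cdot)$. Then $E_0\sum_tf(x_t)^2=T\|f\|_p^2$ for every $f$.

**Step 1: Part (b).** Choose $g\in\mathcal F$ with $\|g\|_p\le\eta$ and $\max g\ge\omega(\eta)$. Put

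$$s=1-\sqrt{\log(1/u)/L},\qquad f=s\sqrt{1-u}\;g,\qquad \mathcal E=\Bigl\{\sum_tf(x_t)^2\le s^2T\eta^2\Bigr\}.$$

The strict form of Markov's inequality gives $P_0(\mathcal E)>u$. Since $T\eta^2=2\sigma^2L$, Lemma 4 yields

$$\sqrt{\log(1/P_f(\mathcal E))}<\sqrt{\log(1/u)}+s\sqrt L=\sqrt L .$$

Hence $P_f(\mathcal E)>\delta$. On $\mathcal E$, Cauchy–Schwarz gives $\sum_tf(x_t)\le T\eta$, so $R_T(f)\ge T\max f-T\eta$. This proves (b).

**Step 2: A function with large oscillation.** We claim that some $g\in\mathcal F$ satisfies

$$\|g\|_p\le\eta,\qquad \operatorname{osc}g\ge\min\{1,\Delta_k\}\,\psi(\eta)/4 .$$

If $\psi(\eta)\ge4\eta$, the function $g$ from Step 1 works, since $\max g\ge\psi(\eta)/2$ and $\min g\le\eta$.

Otherwise, let $x_+,x_-$ attain $\Delta_k$, and take $g=\min\{B,\eta\}(\phi(x_+)-\phi(x_-))/\Delta_k$. Then $g\in\mathcal F$ and $|g|\le\eta$. Moreover, $\operatorname{osc}g\ge\Delta_k\min\{B,\eta\}\ge\Delta_k\psi(\eta)/4$ by (1).

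**Step 3: Part (a).** Let $f=g/6$ and $\mathcal E=\{\sum_tf(x_t)^2\le T\eta^2/16\}$. Then $P_0(\mathcal E)>1/2$. Every history satisfies $R_T(f)+R_T(-f)=T\operatorname{osc}f$. After replacing $f$ by $-f$ if necessary, the event

$$\mathcal E'=\mathcal E\cap\{R_T(f)\ge T\operatorname{osc}(g)/12\}$$

therefore has $P_0(\mathcal E')>1/4$. Since $L\ge\log16$, we have $\sqrt{\log4}+\sqrt L/4<\sqrt L$. Lemma 4 now gives $P_f(\mathcal E')>\delta$. ∎

**Proof of Corollary 1.** Let $p$ be the empirical design of a sequence attaining $\gamma_T$. Let $w_j\le1/\rho_\eta$ be the eigenvalues of $M_p/\rho_\eta$. Then $2\gamma_T=\sum_j\log(1+2Lw_j)$. For $w\ge0$,

$$\log(1+2Lw)\le\log(1+w)+\frac{(2L-1)w}{1+w}\le\frac{w}{1+w}\bigl(2L+\log(1+w)\bigr).$$

Summing over $j$ gives

$$2\gamma_T\le\bigl(2L+\log(1+B^2T/\sigma^2)\bigr)D(\rho_\eta).\tag{2}$$

Combine this with (1) and Theorem 1(a). ∎

**Proof of Corollary 2.** Take $u=1/L$ in Theorem 1(b). Lemma 1 and $D(0+)=\infty$ give $\eta=o(\omega(\eta))$. ∎

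**Remark 1.** If $\dim\mathcal H_k=\infty$, then $R_T^*\ge(8^{-1/2}-o(1))\sigma\sqrt{Td_T}$. The corresponding constant of Ma and Scarlett is $1/32$.

To see this, put $\eta_0=\sigma/\sqrt T$. With $p$ as above, choose $f\in\mathcal F$ with $\|f\|_p\le\eta_0$ and $\max f\ge\omega(\eta_0)$. By Pinsker's inequality, $P_0$ and $P_f$ are within total variation $1/2$. Markov's inequality then gives
$$E_fR_T(f)\ge(\tfrac12-K^{-2})\,T\,(\omega(\eta_0)-K\eta_0)\qquad\text{for every }K\ge2 .$$
Apply Lemma 1 and let $K\to\infty$ slowly.

## 3 Matching Upper Bounds

### 3.1 Setup

We use the same Hölder condition as the upper bound of Ma and Scarlett: for some $C,\alpha>0$,

$$\|\phi(x)-\phi(x')\|_k\le C|x-x'|^\alpha\qquad\text{for all }x,x'\in\mathcal X.\tag{H}$$

It holds automatically on finite domains. We call $\delta=\delta_T$ *admissible* if $L=\Omega(\log T)$ and $L=o(T)$.

Two classes of stationary kernels $k(x,x')=\int e^{i\zeta\cdot(x-x')}\mu(d\zeta)$ on $[0,1]^d$ allow a finer result.

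- The kernel is *analytic* if $\int e^{c|\zeta|}d\mu<\infty$ for some $c>0$.
- The kernel is *algebraic* if $\mu(d\zeta)=(2\pi)^{-d}S(\zeta)\,d\zeta$, where $S$ is positive and continuous, and $S(\zeta)\sim c_k|\zeta|^{-(2\nu+d)}$ at infinity for some $c_k,\nu>0$.

Both classes satisfy (H), because $\mu$ has a finite moment of positive order.

The squared exponential kernel $e^{-|x-x'|^2/(2\ell^2)}$ and the rational quadratic kernel $(1+|x-x'|^2/(2a\ell^2))^{-a}$ are analytic. The Matérn-$\nu$ kernel with lengthscale $\ell$ is algebraic, with

$$c_k=\frac{2^d\pi^{d/2}\,\Gamma(\nu+d/2)\,(2\nu)^\nu}{\Gamma(\nu)\,\ell^{2\nu}}$$

[Rasmussen and Williams, 2006, Section 4.2]. The $\gamma$-exponential kernel $e^{-(|x-x'|/\ell)^\gamma}$, $0<\gamma<2$, is algebraic with $\nu=\gamma/2$, by the tail asymptotics of isotropic stable densities [Blumenthal and Getoor, 1960].

### 3.2 Main Results

**Theorem 2.** *Assume (H), and let $\delta$ be admissible.*

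*(a) We have $\mathcal R_T(\delta)=O(\Psi_T(\delta))$.*

*(b) If $L/\log T\to\infty$, or if $k$ is analytic or algebraic, then $\mathcal R_T(\delta)\le(1+o(1))\,\Psi_T(\delta)$.*

The proof is in Appendix B. Part (a) retunes the method of Camilleri et al. [2021], while part (b) needs a second stage. Together with Theorem 1, Corollary 2 and (1), it gives the following.

**Corollary 3.** *Under (H), for every admissible $\delta$,*
$$\mathcal R_T(\delta)=\Theta(\Psi_T(\delta))=\Theta\bigl(\sqrt{T\,L\,D(L/T)}\bigr).$$
*If also $\dim\mathcal H_k=\infty$ and $L/\log T\to\infty$, then*
$$\tfrac12-o(1)\le\mathcal R_T(\delta)/\Psi_T(\delta)\le1+o(1).$$

## 4 Refinements and Comparisons

Table 1 treats the six families considered by Ma and Scarlett, using their rates for $\gamma_T$. The first four rows follow from Section 4.1 and Appendix C.

The last two rows follow from Corollary 3. The Dirichlet kernel has finite rank. For the piecewise-polynomial kernel, $D(\rho)=\Theta(\rho^{-\beta})$, by its spectral decay [Lee and Javidi, 2025, Proposition 1] and the effective-dimension rates of Janz et al. [2026, Table 1].

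**Table 1.** Regret on $[0,1]^d$. Where $\beta$ appears, $\gamma_T=\Theta(T^\beta)$.

| Kernel | Ma–Scarlett lower bound on $R_T^*$ | Order of $\mathcal R_T(1/T)$ | $\mathcal R_T\sim\Psi_T$ |
|---|---|---|---|
| Matérn, $\beta=\frac d{2\nu+d}$ | $\sqrt{T\gamma_T}$ | $\sqrt{T\gamma_T(\log T)^{1-\beta}}$ | proved |
| $\gamma$-exponential, $\beta=\frac d{\gamma+d}$ | $\sqrt{T\gamma_T}$ | $\sqrt{T\gamma_T(\log T)^{1-\beta}}$ | proved |
| Squared exponential | $\sqrt{T\gamma_T/\log T}$ | $\sqrt{T\gamma_T}$ | proved |
| Rational quadratic | $\sqrt{T\gamma_T/\log T}$ | $\sqrt{T\gamma_T}$ | proved |
| Piecewise-polynomial, $\beta=\frac d{2q+1+d}$ | $\sqrt{T\gamma_T}$ | $\sqrt{T\gamma_T(\log T)^{1-\beta}}$ | not claimed |
| Dirichlet ($d=1$) | $\sqrt{T\gamma_T/\log T}$ | $\sqrt{T\gamma_T}$ | not claimed |

### 4.1 When Is the Constant Exact?

The factor of two in Corollary 3 comes only from comparing $\omega$ with $\psi$. It disappears in several settings. For an algebraic kernel, let $v_d$ be the volume of the Euclidean unit ball, and put

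$$\beta=\frac d{2\nu+d},\qquad A_k=\frac{v_d\,c_k^\beta}{(2\pi)^d}\cdot\frac{\pi\beta}{\sin\pi\beta},\qquad C_k=\sqrt{\frac{A_k}{\beta^\beta(1-\beta)^{1-\beta}}}.$$

**Proposition 1.** *The following hold as $\eta,\rho\to0$.*

*(a) For an algebraic kernel, $\omega(\eta)\sim\psi(\eta)\sim C_kB^\beta\eta^{1-\beta}$.*

*(b) Suppose that $D$ is slowly varying, meaning that $D(a\rho)\sim D(\rho)$ for every $a>0$. Then $\omega(\eta)\sim\psi(\eta)\sim\eta\sqrt{D(\eta^2)}$.*

*(c) On $[0,1]^d$, $D$ is slowly varying for the rational quadratic and squared exponential kernels. For the latter,*
$$D(\rho)\sim\frac1{d!}\Bigl(\frac{\log(1/\rho)}{\log\log(1/\rho)}\Bigr)^d .$$

*(d) Suppose that $\dim\mathcal H_k=\infty$, and that a compact group acts continuously and transitively on $\mathcal X$ and preserves $k$. Then $\omega(\eta)=\psi(\eta)$ for all small $\eta$.*

The proof is in Appendix C. Combining it with Corollary 2 and Theorem 2(b) gives exact asymptotics.

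**Theorem 3.** *Let $\delta$ be admissible and $\mathcal X=[0,1]^d$. Then*

$$
\mathcal R_T(\delta)\sim\Psi_T(\delta)\sim
\begin{cases}
C_k\,B^\beta\,T^{(1+\beta)/2}\,(2\sigma^2L)^{(1-\beta)/2}&\text{(algebraic kernels)},\\[4pt]
\sigma\sqrt{\dfrac{2TL}{d!}}\,\Bigl(\dfrac{\log(T/L)}{\log\log(T/L)}\Bigr)^{d/2}&\text{(squared exponential)},\\[8pt]
\sigma\sqrt{2TL\,D(L/T)}&\text{(rational quadratic)}.
\end{cases}
$$

*On general domains, $\mathcal R_T(\delta)\sim\Psi_T(\delta)$ holds for every infinite-dimensional kernel that satisfies (H) and the hypothesis of Proposition 1(b) or (d), provided that $L/\log T\to\infty$ and $L=o(T)$.*

The last statement covers all infinite-dimensional Hölder dot-product kernels on spheres, and all such stationary kernels on tori.

### 4.2 The Confidence Threshold Is Necessary

**Proposition 2.** *There is a kernel satisfying (H) for which $\mathcal R_T(\delta)/\Psi_T(\delta)\to\infty$ whenever $\delta\le1/250$ and $L=o(\log T)$.*

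*Proof.* Take the Cantor set $\mathcal X=\{\sum_{j\ge1}3^{-j}s_j:s_j=\pm1\}$ and the kernel $k(x,x')=\sum_j4^{-j}s_js_j'$. Condition (H) holds with $\alpha=\log2/\log3$. Lemma 2 gives $D(\rho)=O(\log(1/\rho))$, so $\Psi_T(\delta)=O(\sqrt{TL\log T})$.

For $n=\lfloor\log_4(B^2T/\sigma^2)\rfloor-1$, all the functions $\sigma T^{-1/2}\sum_{j\le n}\pm s_j$ belong to $\mathcal F$. They form a linear bandit on a hypercube. By Lattimore and Szepesvári [2020, Theorem 24.1], every policy has expected regret at least $e^{-2}\sigma n\sqrt T/8$ on one of them.

The regret on these functions is at most $2\sigma n\sqrt T$. It therefore exceeds $e^{-2}\sigma n\sqrt T/16$ with probability at least $e^{-2}/32>1/250$. Thus $\mathcal R_T(\delta)=\Omega(\sqrt T\log T)$. ∎

## 5 Conclusion

At polynomially small failure probabilities, the effective dimension determines the minimax regret of every Hölder kernel up to constants. For the most common kernels, it also determines the leading constant. We have not identified the leading constant for arbitrary kernels, and we do not know the best universal replacement for $1/2$ in Corollary 3.

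## A Technical Lemmas

The nonzero eigenvalues of $M_p$ are those of the integral operator of $k$ on $L^2(p)$. We may therefore compute $D$ using any feature map for $k$.

**Lemma 2.** *For every Hilbert–Schmidt operator $A$,*
$$D(\rho)\le\|A\|_{\rm HS}^2+\rho^{-1}\max_x\|(I-A)\phi(x)\|^2 .$$
*In particular, if all features lie within distance $r$ of an $n$-dimensional subspace, then $D(\rho)\le n+r^2/\rho$.*

*Proof.* Fix $p$. Let $(\lambda_j,e_j)$ be the eigenpairs of $M_p$, and put $t_j=\langle e_j,Ae_j\rangle$. Replacing the maximum by a $p$-average shows that the right side is at least

$$\sum_j\bigl(t_j^2+\lambda_j(1-t_j)^2/\rho\bigr)\ge\sum_j\frac{\lambda_j}{\lambda_j+\rho}.$$

For the last claim, let $A$ be the projection onto the subspace. ∎

**Lemma 3** (Camilleri et al., 2021). *For every finite $\mathcal V\subseteq\mathcal X$ and $\rho>0$, some design $p^\circ$ on $\mathcal V$ satisfies $\langle\phi(z),(M_{p^\circ}+\rho I)^{-1}\phi(z)\rangle_k\le D(\rho)$ for all $z\in\mathcal V$.*

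*Proof.* Maximize $\log\det(M_p+\rho I)$ on the span of $\phi(\mathcal V)$. At the maximizer, the derivative toward the point mass at $z$ is nonpositive. This bounds the stated quantity by $\operatorname{tr}(M_{p^\circ}(M_{p^\circ}+\rho I)^{-1})$. ∎

The next lemma is the standard Rényi change of measure, restricted to an event.

**Lemma 4.** *If $\sum_tf(x_t)^2\le2\sigma^2v$ on an event $\mathcal E$, then*
$$\sqrt{\log(1/P_f(\mathcal E))}\le\sqrt{\log(1/P_0(\mathcal E))}+\sqrt v .$$

*Proof.* Let $W=\sum_tf(x_t)y_t/\sigma^2$ and $U=\sum_tf(x_t)^2/(2\sigma^2)$. Then $\Lambda_s:=dP_{sf}/dP_0=e^{sW-s^2U}$. For $s>0$, we have $\Lambda_1^{s/(1+s)}\Lambda_{-s}^{1/(1+s)}=e^{-sU}$. Integrating over $\mathcal E$ and applying Hölder's inequality gives $e^{-sv}P_0(\mathcal E)\le P_f(\mathcal E)^{s/(1+s)}$. Equivalently,

$$\log(1/P_f(\mathcal E))\le(1+s)v+(1+1/s)\log(1/P_0(\mathcal E)).$$

Minimize over $s$. ∎

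We also need the standard bound for follow-the-regularized-leader with Tsallis entropy.

**Lemma 5.** *Let $\mathcal W$ be finite, $b\in(0,1/2]$ and $\kappa>0$. Given functions $g_t:\mathcal W\to\mathbb R$, let $q_t$ maximize*
$$\kappa\sum_{s<t}q(g_s)+\frac1{b(1-b)}\sum_zq(z)^{1-b}\tag{3}$$
*over designs $q$ on $\mathcal W$. Suppose that $\kappa q_t(z)^b|g_t(z)|\le1/3$ for all $t,z$. Then, for every $z^*\in\mathcal W$,*
$$\sum_t\bigl(g_t(z^*)-q_t(g_t)\bigr)\le\frac{2|\mathcal W|^b}{b\kappa}+\frac{3\kappa}2\sum_t\sum_zq_t(z)^{1+b}g_t(z)^2 .$$

*Proof.* Let $\Phi_t$ be the maximum of (3). Then $\Phi_1\le2|\mathcal W|^b/b$, and the value after the last round is at least $\kappa\sum_tg_t(z^*)$. The maximizer $q_t$ has full support, so its optimality condition gives

$$\Phi_{t+1}-\Phi_t-\kappa q_t(g_t)\le\sum_z\sup_{u\ge0}\bigl\{\kappa g_t(z)(u-q_t(z))-\mathsf B(u,q_t(z))\bigr\}.$$

Here $\mathsf B$ is the Bregman divergence of $-u^{1-b}/(b(1-b))$, whose second derivative is $u^{-1-b}$.

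Write $q=q_t(z)$. This second derivative is at least $q^{-1-b}/3$ on $(0,2q]$. By the hypothesis, the concave expression in braces is therefore nonincreasing for $u\ge2q$. On $[0,2q]$, it is at most

$$\kappa g_t(z)(u-q)-q^{-1-b}(u-q)^2/6\le\tfrac32\kappa^2q^{1+b}g_t(z)^2 .$$

Summing over $t$ proves the claim. ∎

For stationary kernels, we use the features $\phi(x)=(\zeta\mapsto e^{i\zeta\cdot x})$ in $L^2(\mu;\mathbb C)$, viewed as a real Hilbert space. Every $f\in\mathcal F$ equals $\langle u,\phi(\cdot)\rangle$ for some $u$ with $\|u\|\le B$.

**Lemma 6.**

*(a) For an algebraic kernel, on each cube of side $h$, the map $\phi$ is within $Ch^\nu$ of a vector-valued polynomial of degree $\lfloor\nu\rfloor$.*

*(b) Suppose that $\int e^{2dR|\zeta|}d\mu<\infty$, and consider a box with sides $h_1,\dots,h_d<R$. For any positive integers $n_j$, the map $\phi$ is within $C\sum_j(h_j/R)^{n_j}$ of a vector-valued polynomial of degree less than $n_j$ in $x_j$. Consequently, on this box,*
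$$D(\rho)\le(1+o(1))\prod_{j=1}^d\frac{\log(1/\rho)}{\log(R/h_j)}.\tag{4}$$

*Proof.* Translate a corner to the origin.

For (a), replace $e^{i\zeta\cdot x}$ by its Taylor polynomial of degree $n=\lfloor\nu\rfloor$ when $|\zeta|\le1/h$, and by zero otherwise. Since $n+1>\nu$, the squared error is at most
$$C\int\min\{1,h|\zeta|\}^{2n+2}|\zeta|^{-2\nu-d}\,d\zeta=C'h^{2\nu}.$$

For (b), replace each factor $e^{i\zeta_jx_j}$ by its Taylor polynomial of degree $n_j-1$. This polynomial has modulus at most $e^{R|\zeta|}$ and error at most $(h_j|\zeta|)^{n_j}/n_j!\le(h_j/R)^{n_j}e^{R|\zeta|}$. The product therefore has error at most $e^{dR|\zeta|}\sum_j(h_j/R)^{n_j}$.

For (4), take $n_j=\lceil\log(1/\rho)/\log(R/h_j)\rceil$, and apply Lemma 2 to the span of the coefficients. ∎

## B Proof of Theorem 2 (Upper Bounds)

A short elimination stage first finds a set on which $f$ is nearly constant. On that set, forced exploration is cheap, and the variance of importance weighting comes almost entirely from the observation noise. A second stage then attains the sharp constant.

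Write $\epsilon=\psi(\eta)$ and fix $\tau\in(0,1/2)$. Constants $C$ do not depend on $T$, $f$ or $\tau$. Constants $C_\tau$ may depend on $\tau$. Limits are taken as $T\to\infty$ with $\tau$ fixed, uniformly in $f\in\mathcal F$.

**Step 1: Discretization.** Let $a=d/\alpha$. By (H), $\phi(\mathcal X)$ has an $r$-net of size at most $Cr^{-a}$ for each $r\le1$. Lemma 2 gives $D(\rho)\le C\rho^{-a/(a+2)}$ for $\rho\le1$. Hence, by (1),

$$\eta/C\le\epsilon\le C\eta^{2/(a+2)}.$$

Let $\mathcal A\subseteq\mathcal X$ be such a net with $r=\eta^2$. Restricting play to $\mathcal A$ costs at most $TB\eta^2=o(T\epsilon)$. Moreover,

$$\log|\mathcal A|\le C\log(1/\eta)=O(\log T)=O(L),\qquad \epsilon^2\log|\mathcal A|\to0.\tag{5}$$

**Step 2: Elimination.** Start with $\mathcal V=\mathcal A$, and run phases of lengths $n=1,2,4,\dots$. In each phase, sample independently from the design $p^\circ$ of Lemma 3 for $(\mathcal V,\rho_\eta)$.

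For $z\in\mathcal V$, put $w_z=(M_{p^\circ}+\rho_\eta I)^{-1}\phi(z)$. By Lemma 3 and (1),

$$\|w_z\|_{p^\circ}^2+\rho_\eta\|w_z\|_k^2\le\epsilon^2/\eta^2 .$$

The variable $w_z(x_t)y_t$ has mean $f(z)-\rho_\eta\langle w_z,f\rangle_k$, which is within $\epsilon$ of $f(z)$. Its variance is at most $(B^2+\sigma^2)\epsilon^2/\eta^2$.

Let $N=\lceil8\log(2T|\mathcal A|/\delta)\rceil=O(L)$. If $n\ge N$, let $\hat f(z)$ be the median of $N$ block means of these variables, with blocks of size $\lfloor n/N\rfloor$. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-e^{-N/8}$,

$$|\hat f(z)-f(z)|\le e_n:=C\epsilon\sqrt{T/n}.$$

If $n<N$, set $\hat f=0$. The same bound holds for large enough $C$, because $\epsilon\sqrt{T/N}$ is bounded below.

At the end of the phase, keep the points with $\hat f(z)\ge m-2e_n$, where $m=\max_{\mathcal V}\hat f$.

With probability at least $1-\delta/2$, all these estimates are accurate. On this event, a best point of $\mathcal A$ always survives. Every survivor is $4e_n$-optimal in $\mathcal A$ and satisfies $|f(z)-m|\le3e_n$. The phases of length at most $n$ therefore have total regret at most $2B+C\epsilon\sqrt{Tn}$ relative to $\mathcal A$. Running them until time $T$ proves part (a).

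For part (b), stop after the phase with $n\in(\tau T/4,\tau T/2]$. The regret so far is at most $C\sqrt\tau\,T\epsilon+o(T\epsilon)$, and

$$|f-m|\le K\epsilon\quad\text{on }\mathcal V,\qquad K=C/\sqrt\tau.\tag{6}$$

From now on, condition on a history for which the estimates are accurate.

**Step 3: Thinning.** Put $\bar D=4\epsilon^2/\eta^2$, which is bounded away from zero. We choose $\mathcal W\subseteq\mathcal V$, without knowing $f$, so that

$$\max_{\mathcal V}f-\max_{\mathcal W}f\le3\tau\epsilon,\qquad H:=2+\max\{0,\log(|\mathcal W|/\bar D)\}=o(L).\tag{7}$$

If $L/\log T\to\infty$, take $\mathcal W=\mathcal V$ and use (5).

Otherwise, $k$ is analytic or algebraic. By Lemma 6, $[0,1]^d$ splits into $J\le C_\tau\bar D$ cubes, on each of which every $f\in\mathcal F$ is within $\tau\epsilon$ of a polynomial of degree $n_0=O(\log T)$. In the analytic case, $J=O(1)$. In the algebraic case, $J\le C_\tau\epsilon^{-d/\nu}\le C_\tau\bar D$ by Proposition 1(a), whose proof does not use Theorem 2.

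We now use a standard construction of norming sets (see Bloom et al. [2012]). Let $\mathcal U\neq\emptyset$ be the part of $\mathcal V$ in one cube, and let $j=\lceil\log T\rceil$. Polynomials of degree at most $jn_0$, restricted to $\mathcal U$, form a space of dimension $Q\le(jn_0+1)^d$. Choose $Q$ nodes in $\mathcal U$ that maximize the absolute interpolation determinant. The corresponding Lagrange functions are bounded by one on $\mathcal U$. Interpolating $P^j$ therefore gives

$$\max_{\mathcal U}|P|\le Q^{1/j}\max_{\rm nodes}|P|\qquad\text{whenever }\deg P\le n_0 .$$

Apply this to $P-\min_{\mathcal U}P$, where $P$ approximates $f$. By (6),

$$\max_{\mathcal U}P-\max_{\rm nodes}P\le(1-Q^{-1/j})(2K+2\tau)\epsilon=o(\epsilon).$$

The union $\mathcal W$ of the nodes over all cubes thus satisfies (7), with $H=O(\log\log T)$. In every case, (5) also gives $\epsilon^2H\to0$.

**Step 4: The second stage.** Choose $\rho$ so that $D:=D(\rho)$ and $s:=\sqrt{\eta^2+\rho B^2}$ satisfy $s\sqrt D\le(1+\tau)\epsilon$. Then $D\le\bar D$. Also $\rho D(\rho)\to0$, which forces $\rho\to0$ and hence $s\to0$. Set

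$$\lambda=s/\sqrt D,\qquad b=1/H,\qquad \kappa=\bar D^{\,b}\sqrt{H/(T\bar D)} .$$

Let $p^\circ$ be the design of Lemma 3 for $(\mathcal W,\rho)$. Renumber the remaining rounds from one. In round $t$, compute $q_t$ from (3), and draw $x_t\sim p_t=(1-\tau)q_t+\tau p^\circ$. For $z\in\mathcal W$, define

$$
\begin{aligned}
c_{t,z}&=\phi(z)-\textstyle\sum_{z'}q_t(z')\phi(z'),\\
w_{t,z}&=(M_{p_t}+\rho I)^{-1}c_{t,z},\\
v_{t,z}&=\langle c_{t,z},w_{t,z}\rangle_k=\|w_{t,z}\|_{p_t}^2+\rho\|w_{t,z}\|_k^2,\\
g_t(z)&=w_{t,z}(x_t)(y_t-m)+m\,p_t(w_{t,z})+\lambda v_{t,z}/2 .
\end{aligned}
$$

We have $\sum_zq_t(z)\,c_{t,z}\otimes c_{t,z}\preceq M_{p_t}/(1-\tau)$ and $M_{p_t}+\rho I\succeq\tau(M_{p^\circ}+\rho I)$. For $x,z\in\mathcal W$, these imply

$$
\sum_zq_t(z)v_{t,z}\le\frac D{1-\tau},\qquad q_t(z)v_{t,z}\le2,\qquad v_{t,z}\le\frac{4D}\tau,\qquad w_{t,z}(x)^2\le\frac{v_{t,z}D}\tau.\tag{8}
$$

Since $\sum_zq_t(z)w_{t,z}=0$, only the last term of $g_t$ contributes to its $q_t$-average. Thus

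$$q_t(g_t)\le\frac{\lambda D}{2(1-\tau)}.\tag{9}$$

**Step 5: The leading term.** Let $z^*$ maximize $f$ on $\mathcal W$. Write $w_t=w_{t,z^*}$, $h=f-m$ and $L'=\log(8/\delta)$. Define

$$U_t=p_t(w_th)-w_t(x_t)h(x_t)-w_t(x_t)\xi_t .$$

We have $f(z^*)-q_t(f)=p_t(w_tf)+\rho\langle w_t,f\rangle_k$ and $\langle w_t,f\rangle_k\le\lambda\|w_t\|_k^2/2+B^2/(2\lambda)$. Therefore

$$f(z^*)-q_t(f)\le g_t(z^*)+U_t-\frac\lambda2\|w_t\|_{p_t}^2+\frac{\rho B^2}{2\lambda}.\tag{10}$$

Let $\theta=\lambda/((1+\tau)\sigma^2)$. Integrating out $\xi_t$ gives

$$E[e^{\theta U_t}\mid\text{past}]=p_t(e^Z),\qquad Z=\tfrac12\theta^2\sigma^2w_t^2+\theta\bigl(p_t(w_th)-w_th\bigr).$$

By (6), (8) and $\lambda D\le2\epsilon$, both $\theta|w_t|$ and $|h|$ are at most $C_\tau\epsilon$ on $\mathcal W$. Hence $p_t(Z^2)\le C_\tau\epsilon^2\theta^2\|w_t\|_{p_t}^2$, and $|Z|\le1$ for large $T$. Using $e^Z\le1+Z+Z^2$, we obtain, for large $T$,

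$$p_t(e^Z)\le1+\tfrac12(1+\tau)\theta^2\sigma^2\|w_t\|_{p_t}^2\le\exp\bigl(\tfrac12\theta\lambda\|w_t\|_{p_t}^2\bigr).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\delta/8$,
$$\sum_t\Bigl(U_t-\frac\lambda2\|w_t\|_{p_t}^2\Bigr)\le L'/\theta .$$

Let $\Gamma=\sum_t(g_t(z^*)-q_t(g_t))$. Sum (10), and use (9) and $\sigma^2L'\sim T\eta^2/2$. This gives

$$
\sum_t\bigl(f(z^*)-q_t(f)\bigr)\le\Gamma+(1+C\tau)\,\frac T2\Bigl(\lambda D+\frac{s^2}\lambda\Bigr)\le\Gamma+(1+C\tau)\,T\epsilon,\tag{11}
$$

where the last step uses $\lambda D=s^2/\lambda=s\sqrt D$.

**Step 6: The term $\Gamma$ is of lower order.** By (8), for every $r\in[0,1]$,

$$q_t(z)^rv_{t,z}=(q_t(z)v_{t,z})^r\,v_{t,z}^{1-r}\le C_\tau\bar D^{1-r}.\tag{12}$$

We also have $|m|\le B+K\epsilon$, $|p_t(w_{t,z})|\le\sqrt{v_{t,z}}$ and $\lambda\sqrt{v_{t,z}}\le2s/\sqrt\tau$. Thus

$$|g_t(z)|\le|w_{t,z}(x_t)|\,|y_t-m|+C_\tau\sqrt{v_{t,z}}.\tag{13}$$

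Since $\log T=O(L)$, with probability at least $1-\delta/8$ we have $|y_t-m|\le C\sqrt L$ for all $t$. Note that $\bar DL/T=2\epsilon^2/\sigma^2$. On this event, (8), (13) and (12) with $r=2b$ give

$$\kappa q_t(z)^b|g_t(z)|\le C_\tau\kappa\bar D^{1-b}\sqrt L\le C_\tau\epsilon\sqrt H\to0 .$$

So Lemma 5 applies. To bound its second term, let

$$\Lambda_t(x)=\bar D^{\,b-1}\sum_zq_t(z)^{1+b}w_{t,z}(x)^2 .$$

By (8) and (12), $p_t(\Lambda_t)\le C_\tau$, and $\Lambda_t\le C_\tau\bar D$ on $\mathcal W$.

By convexity in $u$, we have $E[e^{u(y_t-m)^2}\mid\text{past},x_t]\le1+Cu$ for $0\le u\le1/(8\sigma^2)$. Apply this with $u=\Lambda_t(x_t)/(C_\tau\bar D)$ for a large enough $C_\tau$, and then use Markov's inequality. With probability at least $1-\delta/8$,

$$\sum_t\Lambda_t(x_t)(y_t-m)^2\le C_\tau(T+\bar DL')\le C_\tau T .$$

Together with (12) and (13), this gives $\sum_{t,z}q_t(z)^{1+b}g_t(z)^2\le C_\tau T\bar D^{1-b}$. The definition of $H$ gives $|\mathcal W|^b\le e\bar D^{\,b}$. Lemma 5 and (7) now yield

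$$\Gamma\le C_\tau\sqrt{T\bar DH}\le C_\tau T\epsilon\sqrt{H/L}=o(T\epsilon).$$

**Step 7: Collecting terms.** By (6), $q_t(f)-p_t(f)\le2\tau K\epsilon\le C\sqrt\tau\,\epsilon$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/8$,

$$\sum_t\bigl(p_t(f)-f(x_t)\bigr)\le K\epsilon\sqrt{2TL'}=o(T\epsilon).$$

The failure probabilities sum to at most $\delta/2+4\cdot\delta/8=\delta$. Adding these terms and the costs of Steps 1–3 to (11) gives

$$\limsup_{T\to\infty}\frac{\mathcal R_T(\delta)}{T\epsilon}\le1+C\sqrt\tau .$$

Letting $\tau\to0$ proves part (b). ∎

## C Proof of Proposition 1 (Exact Constants)

### C.1 Algebraic Kernels

We work in the RKHS on $\mathbb R^d$, whose squared norm is $(2\pi)^{-d}\int|\hat f|^2/S$. Restriction to $\mathcal X$ does not increase this norm. Put

$$r=2\nu+d,\qquad h=(\rho/c_k)^{1/r},\qquad m_*(\zeta)=(1+|\zeta|^r)^{-1}.$$

Beta integrals give $\int m_*=v_d\pi\beta/\sin\pi\beta$ and $\int m_*^2=(1-\beta)\int m_*$. In particular, $(2\pi h)^{-d}\int m_*=A_k\rho^{-\beta}$.

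**Step 1: Lower bound on $\omega$.** Let $F$ have Fourier transform $S/(S+\rho)$. Rescaling $\zeta$ by $h$ and using dominated convergence, we get

$$F(0)\sim A_k\rho^{-\beta},\qquad\int F^2\sim(1-\beta)A_k\rho^{-\beta},\qquad\|F\|_k^2\sim\beta A_k\rho^{-\beta-1}.$$

Choose $\rho=\beta\eta^2/((1-\beta)B^2)$, so that $\int F^2/\|F\|_k^2\sim\eta^2/B^2$. For any design $p$, averaging over $z\in[0,1]^d$ shows that some $z$ has $\|F(\cdot-z)\|_p^2\le\int F^2$. Normalizing this translate gives

$$\omega(\eta)^2\ge(1-o(1))\frac{\eta^2A_k\rho^{-\beta}}{1-\beta}=(1-o(1))\,A_k\rho^{-\beta}(\eta^2+\rho B^2).$$

The right side equals $(1-o(1))C_k^2B^{2\beta}\eta^{2-2\beta}$. Since $\omega\le\psi$, it remains to show that $D(\rho)\le(1+o(1))A_k\rho^{-\beta}$.

**Step 2: Upper bound on $D$.** For the uniform design, such asymptotics are classical [Widom, 1963]. We need a bound that holds for all designs.

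Let $\chi\in C_c^\infty$ equal one near $[0,1]^d$. Let $m\in C_c^\infty$ be real, even and equal to one near the origin. Let $K_h$ have Fourier transform $m(h\zeta)$. We apply Lemma 2 to

$$A=\int\chi(y)\,\phi(y)\otimes K_h(\cdot-y)\,dy .$$

For $x\in\mathcal X$, we have $A\phi(x)=\int\chi(y)K_h(x-y)\phi(y)\,dy$. Since $K_1$ is a Schwartz function, dropping $\chi$ changes this vector by $O(h^j)$ for every $j$, uniformly in $x$. Hence

$$\frac1\rho\max_x\|(I-A)\phi(x)\|_k^2\sim\frac1{\rho(2\pi)^d}\int(1-m(h\zeta))^2S(\zeta)\,d\zeta\sim(2\pi h)^{-d}\int\frac{(1-m)^2}{|\zeta|^r}.$$

Fourier inversion also gives

$$\|A\|_{\rm HS}^2=(2\pi)^{-d}\int m(h\zeta)^2G(\zeta)\,d\zeta,\qquad G(\zeta)=(2\pi)^{-d}\int|\hat\chi(u)|^2\frac{S(\zeta-u)}{S(\zeta)}\,du .$$

Since $S(\zeta)$ is comparable to $(1+|\zeta|)^{-r}$, the ratio in $G$ is at most $C(1+|u|)^r$. For fixed $u$, it tends to one as $|\zeta|\to\infty$. So $G$ is bounded and tends to $\int\chi^2$. Consequently,

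$$\limsup_{\rho\to0}\,(2\pi h)^dD(\rho)\le\int\chi^2\int m^2+\int\frac{(1-m)^2}{|\zeta|^r}.$$

Let $\int\chi^2\to1$. Let $m\to m_*$ by smoothly cutting off $m_*$ at infinity and $1-m_*$ near the origin. By dominated convergence and the identity $m_*^2+(1-m_*)^2|\zeta|^{-r}=m_*$, the right side tends to $\int m_*$. This proves (a).

### C.2 Slowly Varying Effective Dimension

Part (b) follows from Lemma 1 by letting $\eta\to0$ and then $a\to0$. For (c), center the cube at the origin and write $\Lambda=\log(1/\rho)$.

**Squared exponential kernel.** For multi-indices $\mathbf j$, the functions

$$e_{\mathbf j}(x)=e^{-|x|^2/(2\ell^2)}\frac{x^{\mathbf j}}{\ell^{|\mathbf j|}\sqrt{\mathbf j!}}$$

are the coordinates of a feature map. On the cube, $\sum_{|\mathbf j|>n}e_{\mathbf j}(x)^2\le C^n/n!$ for $n\ge1$. Lemma 2 gives

$$D(\rho)\le\binom{n+d}d+\frac{C^n}{n!\,\rho}.$$

For the converse, let $p$ be uniform. Expanding in Legendre polynomials shows that a polynomial $P$ of degree at most $n$ has a coefficient vector of Euclidean norm at most $C^n\|P\|_p$. Since $\mathbf j!\le n!$,

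$$\Bigl\|\sum_{|\mathbf j|\le n}u_{\mathbf j}e_{\mathbf j}\Bigr\|_p^2\ge\frac{|u|^2}{C^nn!}.$$

So $M_p$ has at least $\binom{n+d}d$ eigenvalues of size at least $1/(C^nn!)$, and

$$D(\rho)\ge\binom{n+d}d\frac1{1+\rho\,C^nn!}.$$

Take $n=\lceil(1+t)\Lambda/\log\Lambda\rceil$ in the upper bound and $n=\lfloor(1-t)\Lambda/\log\Lambda\rfloor$ in the lower bound. Applying Stirling's formula and letting $t\to0$ gives $D(\rho)\sim(\Lambda/\log\Lambda)^d/d!$. This function is slowly varying.

**Rational quadratic kernel.** Ma and Scarlett [2026, Appendix E.1] show that $\gamma_T=\Theta((\log T)^{d+1})$, and that the spectral density is $\Theta(|\zeta|^{a-(d+1)/2}e^{-c|\zeta|})$ at infinity for some $c>0$. By (2), the first fact gives $D(\rho)=\Omega(\Lambda^d)$.

Write $D(\rho;k,\mathcal X)$ to display the kernel and domain. The map $M\mapsto\operatorname{tr}(M(M+\rho I)^{-1})$ is monotone and subadditive on positive operators. Hence $D$ is monotone and subadditive in both the kernel and the domain. With (4), this gives $D(\rho)=\Theta(\Lambda^d)$.

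Fix $K>1$ and a small $t>0$. Let $k_t(x,x')=k((1+t)x,(1+t)x')$. Outside a bounded set, the spectral density of $k_t$ exceeds $K$ times that of $k$. Thus $Kk\preceq k_t+k_0$ for a kernel $k_0$ with compactly supported spectral measure. It follows that

$$D(\rho/K)=D(\rho;Kk,\mathcal X)\le D(\rho;k,(1+t)\mathcal X)+D(\rho;k_0,\mathcal X).$$

The last term is $o(\Lambda^d)$, because (4) applies to $k_0$ with arbitrarily large $R$.

Now fix a value of $R$ that is valid for $k$ in Lemma 6(b). The shell $(1+t)\mathcal X\setminus\mathcal X$ is covered by boxes with one side $t$ and all other sides $R/2$, and the number of boxes does not depend on $t$. By (4) and subadditivity,

$$D(\rho)\le D(\rho/K)\le D(\rho)+\frac{C\Lambda^d}{\log(R/t)}+o(\Lambda^d).$$

Divide by $D(\rho)$, let $\rho\to0$, and then let $t\to0$. This proves slow variation and completes (c).

### C.3 Invariant Kernels

Let $\bar p$ be the invariant probability measure on $\mathcal X$, and let $M=M_{\bar p}$. Since $\bar p$ has full support, $M$ is injective. It therefore has infinitely many positive eigenvalues $\lambda_j$, and they tend to zero. Put

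$$A=M(M+\rho I)^{-1},\qquad D_1=\operatorname{tr}A,\qquad D_2=\operatorname{tr}A^2,\qquad F_z=(M+\rho I)^{-1}\phi(z).$$

By invariance, the quantities $F_z(z)$, $\|F_z\|_k^2$ and $\int F_z(x)^2d\bar p(z)$ do not depend on their free variable. Each therefore equals its $\bar p$-average:

$$F_z(z)=D_1,\qquad\rho\|F_z\|_k^2=D_1-D_2,\qquad\int F_z(x)^2\,d\bar p(z)=D_2 .$$

Since $(I-A)\phi(z)=\rho F_z$, Lemma 2 gives $D(\rho)=D_1$.

The ratio $\rho D_2/(D_1-D_2)$ is positive and continuous in $\rho$. It is the average of the $\lambda_j$ with weights $\lambda_j/(\lambda_j+\rho)^2$. As $\rho\to0$, each weight stays bounded while their sum diverges, so the ratio tends to zero. For every small $\eta$, we can thus choose $\rho$ to make it equal to $\eta^2/B^2$.

Given any design $p$, averaging over $z\sim\bar p$ yields a point $z$ with $\|F_z\|_p^2\le D_2$. The function $f=\eta F_z/\sqrt{D_2}$ then satisfies $\|f\|_p\le\eta$ and $\|f\|_k=B$. Moreover,

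$$f(z)^2=\frac{\eta^2D_1^2}{D_2}=D(\rho)(\eta^2+\rho B^2)\ge\psi(\eta)^2 .$$

Hence $\omega(\eta)\ge\psi(\eta)$, and Lemma 1 gives equality. This proves (d). ∎
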